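\documentclass{article}

\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Greedy Gradient Sparsification Cannot Be Accelerated in Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keeping the $\kappa$ largest entries of a gradient reduces the communication and the privacy-preserving noise in each iteration, but it lengthens training. We determine this slowdown, up to logarithmic factors, for smooth convex losses in high dimension. The gradient is stored with any finite precision, and ties are broken by index. Let $n_\theta$ be the number of parameters, $L$ the smoothness constant, $R$ a bound on the norm of a minimizer, $\alpha$ the target excess loss, and $K=LR^2/\alpha$. We prove that every randomized learner that sees only the sparsified gradients needs $\widetilde\Omega((n_\theta/\kappa)K)$ iterations, whatever its memory, computation, and query points. A Frank--Wolfe method matches this bound. In contrast, sending $\kappa$ entries in a fixed cyclic order needs only $\mathcal O((n_\theta/\kappa)\sqrt K)$ iterations. Thus, in the worst case, choosing the largest entries squares the number of passes over the coordinates. The separation persists at word lengths for which rounding alone does not harm acceleration. The lower bound applies to accelerated greedy coordinate descent, and to every differentially-private learner that randomizes the sparsified gradient.
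\end{abstract}

\section{Introduction}
Large models are often trained from compressed gradients. A common compressor is greedy, or top-$\kappa$, sparsification, which retains the $\kappa$ entries of largest magnitude~\cite{khirirat,alistarh,stich}. It is also attractive for private learning, where the noise required by composition grows with the number of released entries~\cite{abadi}.

Farokhi~\cite{farokhi} proposed to sparsify the gradient greedily and then release it through a differentially-private mechanism. That paper identified two competing effects. Each release needs less noise, but more releases are needed because convergence is slower. It bounded the combined effect for one update rule. To know what sparsification itself costs, one must ask how much of the slowdown survives when the update rule is chosen optimally.

Consider an $L$-smooth convex loss with a minimizer of norm at most $R$, and put $K=LR^2/\alpha$. With full gradients, gradient descent reaches excess loss $\alpha$ in $\mathcal O(K)$ iterations, and acceleration reduces this to $\mathcal O(\sqrt K)$. With $\kappa$ entries per iteration, it is natural to pay a further factor $n_\theta/\kappa$. For randomly chosen entries this is the whole price, and acceleration is retained~\cite{nesterov,leesidford}. For greedily chosen entries, the usual analyses give $(n_\theta/\kappa)K$. Provably accelerated greedy methods use additional gradient entries or additional hypotheses~\cite{lu,locatello}. Since the largest entries give the best sparse approximation of the gradient, one might expect a better algorithm to close this gap. We show that none does.

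\begin{theorem}[Informal]
Suppose that gradient entries are stored with any fixed number of bits and that ties are broken by index. If $n_\theta/\kappa$ exceeds a suitable power of $K$, every learner that sees only the $\kappa$ largest entries of each gradient needs
\begin{align*}
T=\Omega\left(\frac{n_\theta}{\kappa}\cdot\frac{K}{\log^2(n_\theta/\kappa)}\right)
\end{align*}
iterations to reach excess loss $\alpha$ on some $L$-smooth convex loss.
\end{theorem}

The formal statement is at the end of Section~\ref{sec:main}. The bound is tight up to logarithmic factors, and it has three consequences. First, no form of momentum, line search, or gradient reconstruction restores acceleration. Second, the largest entries can be polynomially less useful than entries chosen without looking at the gradient. This remains true when the word length grows like $\log K$, which is enough for the cyclic rule to attain the accelerated rate. Third, throughout this regime, the total number $\kappa T$ of released entries is $\widetilde\Omega(n_\theta K)$ regardless of $\kappa$. An unsparsified accelerated method releases only $\mathcal O(n_\theta\sqrt K)$ entries. In the worst case, therefore, the longer horizon more than cancels the saving per iteration.

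\section{Related Work}
Sparsification in private learning has been studied with greedy selection~\cite{farokhi}, random selection~\cite{zhu}, and privately learned supports~\cite{zhangxie}. Nearly dimension-independent rates are known when the individual gradients are sparse to begin with~\cite{ghazi}. We make no sparsity assumption and study the horizon that the greedy compressor imposes.

For $\kappa=1$, greedy sparsification is the Gauss--Southwell rule. Its non-accelerated analysis tolerates approximate selection~\cite{nutini}. The closest work on acceleration is by Lu, Freund, and Mirrokni~\cite{lu} and Locatello et al.~\cite{locatello}. They obtain excess loss $\mathcal O(n_\theta^2LR^2/T^2)$ by pairing the greedy coordinate with a random one. For the purely greedy method, \cite{lu} obtains this rate under an additional technical condition. Our theorem rules out an unconditional guarantee of this order, for that method or any other, once entries are rounded before they are compared.

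Lower bounds for compressed optimization appear in~\cite{huang,he}. They concern span-restricted algorithms and a worst-case compressor, and the algorithm may compress vectors other than the gradient, as in error feedback~\cite{stich,beznosikov}. In that model the convex rate is the accelerated one, up to logarithms~\cite{he}. Our result shows that this freedom matters even with one worker and no sampling noise. The known lower bounds for Frank--Wolfe methods~\cite{jaggi} also have order $1/T$, but they rely on sparsity of the iterates and stop once $T$ reaches the dimension. We need $T$ to be much larger than $n_\theta/\kappa$, and we do not restrict the iterates. Garber~\cite{garber} proves lower bounds for sparse projection oracles, which limit access to the feasible set rather than to the gradient. We know of no earlier lower bound for top-$\kappa$ gradients that exceeds the accelerated rate.

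Several of our tools are standard. Hiding vectors inside a maximum of affine functions goes back to Nemirovski and Yudin~\cite{ny}. Smoothing such functions by infimal convolution is used in~\cite{guzman}. Comparing a random function with a truncated one to handle randomized algorithms is used in~\cite{woodworth}. A union bound over short transcripts is familiar from adaptive data analysis~\cite{dwork}. The new ingredient is a tree-shaped convex function that forces the learner to read the same coordinates many times.

\section{Convex Learning from Sparsified Gradients}\label{sec:main}
Let $\mathcal F(L,R)$ be the set of convex functions $f:\mathbb R^{n_\theta}\to\mathbb R$ that have an $L$-Lipschitz gradient and a minimizer $\theta^*$ with $\|\theta^*\|_2\leq R$. Any such function is an empirical loss, for instance of a dataset with identical records. Fix $\alpha>0$ and $\kappa\in\{1,\dots,n_\theta\}$, and write
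\begin{align*}
K:=LR^2/\alpha\geq1,\qquad N:=\lfloor n_\theta/\kappa\rfloor.
\end{align*}
Logarithms are natural unless a base is shown.

\begin{definition}[Greedy Sparsifier]
A $b$-bit quantizer, $b\geq1$, is a nondecreasing map $q:[0,\infty)\to[0,\infty)$ that takes at most $2^b$ values. For $g\in\mathbb R^{n_\theta}$, the sparsifier $Q(g)$ selects the $\kappa$ indices $i$ with the largest $q(|g_i|)$, preferring smaller indices in a tie. It reports these indices and the values $\sign(g_i)q(|g_i|)$.
\end{definition}

This covers fixed-point and floating-point formats with monotone deterministic rounding. Any other fixed priority order is equivalent after relabeling. When we use $Q(g)$ as a vector, its unreported entries are zero.

\begin{definition}[Learner]
A learner with horizon $T$ adaptively chooses $T$ points $\theta\in\mathbb R^{n_\theta}$, receives $Q(\nabla f(\theta))$ at each, and returns $\hat\theta\in\mathbb R^{n_\theta}$. Its queries and output are arbitrary measurable functions of its random coins and the preceding answers.
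\end{definition}

A learner may sketch, perturb, and decode each answer before using it. The definition therefore includes the private algorithm of~\cite{farokhi}, run with this sparsifier, at every privacy budget.

We begin with what is achievable. Put $\xi:=\alpha/(24R\sqrt{n_\theta})$, and call $q$ \emph{$\beta$-accurate} if $|q(z)-z|\leq\beta z+\xi$ for $0\leq z\leq3LR\sqrt{n_\theta}$. Rounding down to the grid $\{0,\xi,(1+\beta)\xi,(1+\beta)^2\xi,\dots\}$, truncated at the end of this range, is $\beta$-accurate with
\begin{align}\label{eqn:bits}
b=\log_2(1/\beta)+\log_2\log(2Kn_\theta)+\mathcal O(1).
\end{align}
The next proposition follows from standard analyses~\cite{jaggi,daspremont}.

\begin{algorithm}[t]
\caption{\label{alg:fw}Frank--Wolfe method with greedily sparsified gradients.}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, radius $\rho=2R\sqrt{n_\theta/\kappa}$
\ENSURE Model $\theta[T]$
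\STATE $\theta[0]\leftarrow0$
\FOR{$t=0,\dots,T-1$}
\STATE $\hat g\leftarrow Q(\nabla f(\theta[t]))$
\STATE $z\leftarrow-\rho\hat g/\|\hat g\|_2$, or $z\leftarrow0$ if $\hat g=0$
\STATE $\theta[t+1]\leftarrow\theta[t]+\frac{2}{t+2}(z-\theta[t])$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $f\in\mathcal F(L,R)$.
\begin{enumerate}
\item[(a)] If $q$ is $1/4$-accurate, Algorithm~\ref{alg:fw} has excess loss at most $\alpha$ for $T\geq64(n_\theta/\kappa)K$.
\item[(b)] If $q$ is $1/(48K)$-accurate and the $\kappa$ reported entries are instead chosen cyclically, $\mathcal O((n_\theta/\kappa)\sqrt K)$ queries suffice.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The iterates have norm at most $\rho$, so $g=\nabla f(\theta[t])$ satisfies $\|g\|_2\leq3LR\sqrt{n_\theta}$. Accuracy gives $|g_i-\hat g_i|\leq|\hat g_i|/3+4\xi/3$ on the selected indices. Greedy selection gives $\|\hat g\|_2\geq\sqrt{\kappa/n_\theta}\,(3\|g\|_2/4-\xi\sqrt{n_\theta})$. Hence, also when $\hat g=0$,
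\begin{align*}
\langle g,z\rangle\leq-\rho\left(\tfrac23\|\hat g\|_2-\tfrac43\xi\sqrt\kappa\right)
\leq-R\|g\|_2+\frac\alpha6\leq\langle g,\theta^*\rangle+\frac\alpha6.
\end{align*}
Let $\Delta_t=f(\theta[t])-f(\theta^*)-\alpha/6$. Smoothness and convexity yield $\Delta_{t+1}\leq\frac{t}{t+2}\Delta_t+8L\rho^2/(t+2)^2$. By induction, $\Delta_T\leq8L\rho^2/(T+2)\leq\alpha/2$.

(b) Querying one point $\lceil n_\theta/\kappa\rceil$ times gives its entire rounded gradient. On the ball of radius $R$, the rounding error $e$ satisfies $\|e\|_2\leq2LR/(48K)+\xi\sqrt{n_\theta}=\alpha/(12R)$. By~\cite{daspremont}, if all errors satisfy $|\langle e,\theta-\theta'\rangle|\leq\delta$ for $\theta,\theta'$ in this ball, then $j$ steps of an accelerated method on the ball give excess loss $\mathcal O(LR^2/j^2)+3\delta$. Take $\delta=\alpha/6$ and $j=\mathcal O(\sqrt K)$.
\end{proof}

We now turn to the lower bound. It has an integer parameter $M\geq2$, which trades the strength of the bound against the required dimension. The reader may take $M=2$ throughout. Define
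\begin{align*}
\gamma:=2^{-b-1},\qquad h:=\left\lceil\frac{b+1}{\log_2M}\right\rceil,
\qquad\text{so that }M^{-h}\leq\gamma.
\end{align*}

\begin{assumption}\label{assum:size}
$K\geq10^6M^2$ and $N\geq\max\{K^{2h},N_*\}$, where $N_*$ is a sufficiently large absolute constant.
\end{assumption}

This assumption is in force from now on. Set
\begin{gather*}
w:=\left\lfloor\frac{K}{10^5M^2}\right\rfloor,\qquad A:=1000M^2w,\qquad r:=\lceil16000M^2\log N\rceil,\\
m:=\left\lfloor\frac{N}{(h+1)rw^h}\right\rfloor,\qquad N_0:=(h+1)rmw^h\leq N.
\end{gather*}
We have $h+1\leq\log N$, $rw^h\leq16001\sqrt N\log N$, and $M^h\leq N^{1/4}$. For large $N_*$, it follows that
\begin{align}\label{eqn:params}
w\geq10,\qquad m\geq16M\log N,\qquad2^{b+1}+1\leq N.
\end{align}

We first work in $\mathbb R^{N_0}$ with one reported entry, and we suppose that \emph{$q$ is constant on $[1-\gamma,1]$}. The proof of Theorem~\ref{tho:main} reduces the general case to this one.

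The idea is as follows. Coordinates are attached to the nodes of a tree. On the unexplored part, each gradient entry has magnitude one and a hidden sign. To see past the current leaf, the learner must reduce the entries of that leaf by more than $\gamma$. The average reduction at a node is a product of ratios along its path from the root, so one of these ratios must exceed $1/M$. This disturbs the entries of the corresponding parent, and removing the disturbance requires learning a fresh random vector. Each of the $w$ children carries its own vector, so the coordinates of a parent must be read about $w$ times. Yet the minimizer is only at distance $\mathcal O(M^2w)$ in each coordinate.

Take a complete ordered $w$-ary tree of height $h$. A node $v$ with $l_v$ leaves in its subtree owns $m_v:=ml_v$ disjoint \emph{blocks} of $r$ coordinates each. Denote this set of blocks by $\mathcal B_v$. There are $N_0$ coordinates in total. Index them by visiting the nodes in preorder, that is, a parent first and then its subtrees from left to right.

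Draw the following parameters independently. Each coordinate $i$ has a uniform sign $s_i\in\{\pm1\}$. Each non-root node $u$, with parent $v$, has a vector $\tau_u=(\tau_{u,k})_{k\in\mathcal B_v}$ whose entries are uniform on $\{0,3,6,\dots,3(16M-1)\}$. The \emph{parameters of $u$} are $\tau_u$ and the signs of the coordinates owned by $u$. The parameters of the root are just its signs. For a block $k$, put
\begin{align*}
\zeta_k(y):=\frac1r\sum_{i\in k}s_iy_i.
\end{align*}
For a node $v$, and for $u$ equal to a child of $v$ or to the symbol $0$, define
\begin{align*}
\psi_{v,u}:=(2M+1)m_v\max_{k\in\mathcal B_v}(\zeta_k+\tau_{u,k})-2M\sum_{k\in\mathcal B_v}\zeta_k,
\qquad\tau_0:=0.
\end{align*}
Starting from the leaves, define
\begin{align}\label{eqn:H}
H_v:=\max_{S}\left\{\psi_{v,\max S}+\sum_{u\in S}\left(H_u-\frac{m_uA}{2}\right)\right\}.
\end{align}
Here $S$ ranges over all sets of children of $v$, $\max S$ is the rightmost member of $S$, and $\max\emptyset=0$. In particular, $H_v=\psi_{v,0}$ at a leaf. Each $H_v$ is a convex piecewise affine function of the block variables $\zeta_k$ in the subtree of $v$. We call a set $S$ \emph{active} if it attains the maximum in~\eqref{eqn:H}.

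Let $\mathcal Y$ be the set of $y\in\mathbb R^{N_0}$ with $|y_i|\leq A$ on all non-root coordinates. The root coordinates are unconstrained. Define
\begin{align*}
\Phi(y):=rH_{\mathrm{root}}(\zeta(y))-\sum_is_iy_i,\qquad
F(x):=\min_{y\in\mathcal Y}\left\{\Phi(y)+\tfrac12\|x-y\|_2^2\right\}.
\end{align*}
The unique minimizing $y$ is the \emph{proximal point} of $x$. The function $F$ is a Moreau envelope~\cite{moreau}. It is convex, its gradient $\nabla F(x)=x-y$ is $1$-Lipschitz, and it has the same minimizers and minimum value as $\Phi$ on $\mathcal Y$.

At a point $y\in\mathcal Y$, call a node $u$ \emph{low} if $\psi_{u,0}\leq m_uA/4$. Call a non-root block $k$ \emph{full} if $\zeta_k(y)=A$.

\begin{proposition}\label{prop:structure}
For every choice of the parameters:
\begin{enumerate}
\item[(a)] If all nodes in the subtree of a non-root node $u$ are low, then $u$ belongs to no active set of its parent.
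\item[(b)] If $u$ owns a full block, then $u$ belongs to every active set of its parent.
\item[(c)] $F$ has a minimizer of norm at most $A\sqrt{N_0}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $u$ is a child of $v$, then $m_v=wm_u$, and so
\begin{align}\label{eqn:range}
0\leq\psi_{v,u}-\psi_{v,0}\leq48M(2M+1)m_v\leq120M^2m_v<m_uA/8.
\end{align}
Thus, changing $S$ changes the first term of~\eqref{eqn:H} by less than $m_uA/8$.

(a) By induction from the leaves, only the empty set is active at $u$. Hence $H_u-m_uA/2=\psi_{u,0}-m_uA/2\leq-m_uA/4$. By~\eqref{eqn:range}, removing $u$ from a set strictly increases its value in~\eqref{eqn:H}.

(b) We have $H_u\geq\psi_{u,0}\geq m_u\max_{k\in\mathcal B_u}\zeta_k=m_uA$. By~\eqref{eqn:range}, adding $u$ to a set strictly increases its value.

(c) Let $v$ be the root. Its coordinates enter $\Phi$ only through the quantities
\begin{align*}
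m_v\max_{k\in\mathcal B_v}(\zeta_k+\tau_{u,k})-\sum_{k\in\mathcal B_v}\zeta_k,
\end{align*}
and $\Phi$ is nondecreasing in each of them. They are unchanged by a common shift of these $\zeta_k$, so we may assume $\max_{k\in\mathcal B_v}\zeta_k=0$. Replacing each such $\zeta_k$ by $\max\{\zeta_k,-48M\}$ then leaves the maxima unchanged and does not increase $\Phi$. Setting $y_i=s_i\zeta_k$ for $i\in k$ realizes these values with $|y_i|\leq48M\leq A$. The minimum of $\Phi$ over $\mathcal Y$ is therefore attained in $[-A,A]^{N_0}$.
\end{proof}

Next, we separate the explored part of the tree from the rest. Number the leaves $1,\dots,w^h$ from left to right. At \emph{stage $p$}, a node is \emph{exposed} if its subtree contains a leaf numbered at most $p$, and \emph{hidden} otherwise. We use the same words for its blocks, coordinates, and parameters. All exposed coordinates precede all hidden coordinates. The \emph{current path} runs from the root to leaf $p$. Each non-root node on it is the rightmost exposed child of its parent.

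Define $H_v^p$, $\Phi_p$, and $F_p$ as above, but allow only exposed children in~\eqref{eqn:H}. The linear term and the set $\mathcal Y$ are unchanged. Then $\Phi_p\leq\Phi$, and Proposition~\ref{prop:structure}(b) holds for exposed nodes of the truncated tree with the same proof. A hidden coordinate enters $\Phi_p$ only through $-s_iy_i$. Consequently, the proximal point $y$ of $x$ for $\Phi_p$ satisfies
\begin{align}\label{eqn:hidden}
y_i=\clip(x_i+s_i)\qquad\text{for hidden }i,
\end{align}
where $\clip$ is projection onto $[-A,A]$, applied entrywise to vectors. The exposed coordinates of $y$ depend only on $x$ and the exposed parameters.

Call $x$ \emph{quiet at stage $p$} if $|\zeta_k(\clip(x))|\leq A/(40M)$ for every hidden block $k$.

\begin{proposition}\label{prop:quiet}
If $x$ is quiet at stage $p$, then $\nabla F(x)=\nabla F_p(x)$. If, in addition, $p\leq w^h/4+1$, then $F(x)-\min F\geq N_0A/20$.
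\end{proposition}

\begin{proof}
Let $y$ be the proximal point of $x$ for $\Phi_p$. By~\eqref{eqn:hidden}, every hidden block satisfies $|\zeta_k(y)|\leq A/(40M)+1\leq A/(20M)$. Every hidden node $u$ is then low, because $\psi_{u,0}\leq(4M+1)m_uA/(20M)\leq m_uA/4$. Descendants of hidden nodes are hidden, so Proposition~\ref{prop:structure}(a) and induction up the tree give $\Phi(y)=\Phi_p(y)$. Since $\Phi\geq\Phi_p$ everywhere, $y$ is also the proximal point for $\Phi$. This proves the first claim.

If $p\leq w^h/4+1$, at least $3w/4-1\geq w/2$ children of the root are hidden. Their subtrees contain at least $hrmw^h/2\geq N_0/4$ coordinates. Obtain $y'$ from $y$ by setting $y_i'=s_iA/4$ on these coordinates. Each affected node has $\psi_{u,0}=m_uA/4$, so all hidden nodes remain low and $\Phi(y')=\Phi_p(y')$. Only the linear term of $\Phi_p$ has changed. Therefore,
\begin{align*}
F(x)-\min F\geq\Phi(y)-\Phi(y')\geq\frac{N_0}{4}\left(\frac A4-\frac{A}{20M}\right)\geq\frac{N_0A}{20}.
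\end{align*}
This proves the second claim.
\end{proof}

We now identify what the learner must do to see beyond the exposed nodes. Let $u$ be a non-root node with parent $v$. We say that $x$ \emph{matches} $u$ if there is an integer $c$ such that
\begin{align}\label{eqn:match}
|\zeta_k(x)+\tau_{u,k}-c|<3/2
\end{align}
for at least $m_v/(2M)$ blocks $k\in\mathcal B_v$. The next proposition is the main step.

\begin{proposition}\label{prop:mask}
Suppose that $x$ matches no non-root node on the current path at stage $p$. Then some exposed entry of $\nabla F_p(x)$ has magnitude at least $1-\gamma$. Moreover, $Q(\nabla F_p(x))$ is determined by $x$ and the exposed parameters.
\end{proposition}

\begin{proof}
Let $y$ be the proximal point for $\Phi_p$ and $g=x-y$. Suppose, for a contradiction, that $|g_i|<1-\gamma$ for all exposed $i$. By optimality of $y$, there are a subgradient $\Gamma$ of $H^p_{\mathrm{root}}$ at $\zeta(y)$ and a vector $n$ in the normal cone of $\mathcal Y$ at $y$ such that
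\begin{align*}
s_ig_i=\Gamma_k-1+s_in_i\qquad(i\in k).
\end{align*}
On root coordinates, $n_i=0$. On the others, $s_in_i\leq0$ unless $s_iy_i=A$. Thus every block that is not full contains a coordinate with $s_ig_i\leq\Gamma_k-1$. It follows that
\begin{align}\label{eqn:positive}
\Gamma_k>\gamma\qquad\text{for every exposed block $k$ that is not full.}
\end{align}

Let $v_0,\dots,v_h$ be the current path. We prove by induction on $j$ that $v_j$ owns no full block, and that the restriction of $\Gamma$ to the subtree of $v_j$ equals $W_jG$, where $0\leq W_j\leq M^{-j}$ and $G$ is a subgradient of $H^p_{v_j}$. This holds at the root with $W_0=1$.

Assume it holds at $v=v_j$. By the subdifferential rule for a maximum, there is a probability distribution $\pi$ on the active sets of $v$ such that
\begin{align}\label{eqn:G}
G_k=(2M+1)m_v\sum_S\pi(S)\mu_{S,k}-2M\qquad(k\in\mathcal B_v).
\end{align}
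Here $\mu_S$ is a probability vector supported on the blocks of $\mathcal B_v$ that maximize $\zeta_k(y)+\tau_{\max S,k}$. The same rule shows that, on the subtree of an exposed child $u$, the vector $G$ is $\pi(\{S:u\in S\})$ times a subgradient of $H^p_u$. By~\eqref{eqn:G}, the average of $G_k$ over $\mathcal B_v$ is one. Together with~\eqref{eqn:positive}, this gives
\begin{align}\label{eqn:W}
W_j>\gamma\qquad\text{and}\qquad G_k>0\quad\text{for all }k\in\mathcal B_v.
\end{align}

Suppose $j<h$. Put $u=v_{j+1}$ and $\omega=\pi(\{S:u\in S\})$. Since $u$ is the rightmost exposed child, $u\in S$ exactly when $\max S=u$. Let $J\subseteq\mathcal B_v$ be the set of maximizers of $\zeta_k(y)+\tau_{u,k}$. For each $S$ containing $u$, the vector $\mu_S$ vanishes outside $J$. Summing~\eqref{eqn:G} over $k\notin J$ and using~\eqref{eqn:W}, we obtain
\begin{align*}
2M(m_v-|J|)\leq(2M+1)m_v(1-\omega).
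\end{align*}
If $\omega\geq1/M$, this implies $|J|\geq m_v/(2M)$. Also, $|\zeta_k(x)-\zeta_k(y)|<1$ on every exposed block. Rounding the common value of $\zeta_k(y)+\tau_{u,k}$ on $J$ to a nearest integer then shows that $x$ matches $u$, contrary to the hypothesis. Hence $\omega<1/M$. Some active set therefore omits $u$, so $u$ owns no full block by Proposition~\ref{prop:structure}(b). Taking $W_{j+1}=\omega W_j$ completes the induction.

At the leaf, \eqref{eqn:W} gives $\gamma<W_h\leq M^{-h}\leq\gamma$. This contradiction proves the first claim.

For the second claim, recall that $q$ is constant on $[1-\gamma,1]$. Some exposed entry thus has quantized magnitude at least $q(1)$. Consider a hidden coordinate $i$, and use~\eqref{eqn:hidden}. If $|x_i|\leq A+1$, then $|g_i|\leq1$ for either sign $s_i$. This coordinate is not selected, since exposed indices win ties. If $|x_i|>A+1$, then $g_i=x_i-A\sign(x_i)$, which does not depend on $s_i$. Hence no hidden parameter affects the answer.
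\end{proof}

Fix a learner, and regard its output as one more query. Algorithm~\ref{alg:sim} answers its queries from the truncated functions. It is used only in the proof. By Proposition~\ref{prop:mask}, it never needs the parameters of a node while that node is hidden.

\begin{algorithm}[t]
\caption{\label{alg:sim}Simulation of the sparsified gradients.}
\begin{algorithmic}[1]
\STATE $p\leftarrow1$
\FOR{$t=1,\dots,T+1$}
\STATE Receive the query $x[t]$
\WHILE{$x[t]$ matches a non-root node on the current path}
\STATE Let $u$ be the matched node on this path nearest to the root
\STATE \emph{Pass} $u$: set $p$ to the first leaf after its subtree, and halt if there is none
\ENDWHILE
\STATE Answer $Q(\nabla F_p(x[t]))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:slow}
Suppose that $T+1\leq mw^{h+1}/(64M\log N)$. With probability at least $1-1/N$ over the parameters and the learner's coins, Algorithm~\ref{alg:sim} keeps $p\leq w^h/4+1$, and every query is quiet at the stage at which it is answered.
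\end{proposition}

\begin{proof}
Condition on the learner's coins. We first treat quietness. Fix a time $t$ and a block $k$ of a node $u$. Until $u$ is exposed, the run does not depend on the parameters of $u$. Given all other parameters, it is therefore determined whether $u$ is hidden when query $t$ is answered and, if so, what $x[t]$ is. In that case, $\zeta_k(\clip(x[t]))$ is an average of $r$ independent centered variables in $[-A,A]$. By Hoeffding's inequality, its magnitude exceeds $A/(40M)$ with probability at most
\begin{align*}
2\exp\left(-\frac{r}{3200M^2}\right)\leq2N^{-5}.
\end{align*}
There are at most $N$ blocks and at most $N^2$ queries. Quietness thus fails with probability at most $2N^{-2}$.

Next, fix a non-root node $u$ with parent $v$, the signs of $v$, and a point $x$. For a fixed integer $c$, the events~\eqref{eqn:match} are independent over $k$, and each has probability at most $1/(16M)$ over $\tau_u$. At most $48Mm_v$ integers $c$ make any of these events possible. With $a=\lceil m_v/(2M)\rceil$, we get
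\begin{align}\label{eqn:guess}
\mathbb P\{x\text{ matches }u\}
&\leq48Mm_v\binom{m_v}{a}(16M)^{-a}\nonumber\\
&\leq48Mm_v(e/8)^a\leq48Mm_v\,e^{-m_v/(2M)}.
\end{align}

Let $t_u$ be the index of the query during which $u$ first joins the current path, if it ever does. Set $t_u=1$ on the initial path. Put
\begin{align*}
D_u:=\frac{m_v}{16M\log N}=\frac{mw\,l_u}{16M\log N}.
\end{align*}
A node can join the path only at the moment it becomes exposed. Conditional on all parameters except $\tau_u$, it is thus determined whether $u$ joins the path and, if so, what $t_u$ and the first $t_u-1$ answers are. By~\eqref{eqn:params}, an answer has at most $N^2$ possible values. The queries $x[t]$ with $t_u\leq t\leq t_u+D_u$ therefore lie in a set that does not depend on $\tau_u$ and has at most $2N^{2D_u}=2e^{m_v/(8M)}$ elements. By~\eqref{eqn:guess} and~\eqref{eqn:params}, the probability that one of them matches $u$ is at most
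\begin{align*}
96Mm_v\,e^{-3m_v/(8M)}\leq96N^{-4}.
\end{align*}
Except with probability $96N^{-3}$, every passed node $u$ is therefore passed after time $t_u+D_u$.

On this event, consider the passed nodes that have no passed proper ancestor. Their subtrees partition the leaves that the simulation has left behind. Each of them joins the path no earlier than the time at which the previous one is passed. The sum of their values $D_u$ is hence at most $T+1$. The number of leaves left behind is at most
\begin{align*}
\frac{16M\log N}{mw}(T+1)\leq\frac{w^h}{4}.
\end{align*}
Finally, $2N^{-2}+96N^{-3}\leq1/N$.
\end{proof}

We can now state and prove the main result for an arbitrary quantizer and sparsity level.

\setcounter{theorem}{0}
\begin{theorem}\label{tho:main}
There is an absolute constant $c_0>0$ with the following property. Let $q$ be any $b$-bit quantizer, let $M\geq2$ be an integer, and let $h=\lceil(b+1)/\log_2M\rceil$. Suppose that $K=LR^2/\alpha$ and $N=\lfloor n_\theta/\kappa\rfloor$ satisfy Assumption~\ref{assum:size}. For every learner with horizon
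\begin{align*}
T\leq\frac{c_0NK}{hM^5\log^2N},
\end{align*}
there is $f\in\mathcal F(L,R)$ such that $f(\hat\theta)-f(\theta^*)>\alpha$ with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
We first choose a scale at which the quantizer is flat. Put $\nu_0=R/(A\sqrt{N_0})$ and $\sigma_0=L\nu_0/\sqrt\kappa$. Divide $[\sigma_0/2,\sigma_0]$ into $2^b$ intervals of equal length. Since $q$ is monotone and takes at most $2^b$ values, it is constant on one of these closed intervals. Let $\sigma$ be the right endpoint of that interval. Its length is $\gamma\sigma_0\geq\gamma\sigma$, so $\bar q(z):=q(\sigma z)$ is constant on $[1-\gamma,1]$. Set $\nu=\sigma\sqrt\kappa/L\in[\nu_0/2,\nu_0]$.

Split the first $\kappa N_0$ coordinates of $\mathbb R^{n_\theta}$ into $N_0$ consecutive groups of size $\kappa$. Let $(P\theta)_i$ be the sum of $\theta$ over group $i$, divided by $\sqrt\kappa$. Define
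\begin{align*}
f(\theta):=L\nu^2F(P\theta/\nu).
\end{align*}
The rows of $P$ are orthonormal, so $f$ is convex and $L$-smooth. By Proposition~\ref{prop:structure}(c), it has a minimizer of norm at most $\nu A\sqrt{N_0}\leq R$. Thus $f\in\mathcal F(L,R)$.

Write $x=P\theta/\nu$. Every entry of $\nabla f(\theta)$ in group $i$ equals $\sigma\,\partial_iF(x)$, and the entries after the last group vanish. The sparsifier therefore selects exactly the first group that maximizes $\bar q(|\partial_iF(x)|)$. A learner for $f$ is hence a learner for $F$ with one reported entry and quantizer $\bar q$.

The parameters satisfy $mw^h\geq N/(2(h+1)r)$ and $w\geq K/(2\cdot10^5M^2)$. For sufficiently small $c_0$, we get
\begin{align*}
\frac{mw^{h+1}}{64M\log N}\geq\frac{2c_0NK}{hM^5\log^2N}\geq2T.
\end{align*}
The left side is also at least $2$ by~\eqref{eqn:params}, so it is at least $T+1$. Proposition~\ref{prop:slow} applies. On its event, Proposition~\ref{prop:quiet} and induction on the queries show that the simulated run coincides with the real run. The second part of Proposition~\ref{prop:quiet}, applied to the output, gives
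\begin{align*}
f(\hat\theta)-f(\theta^*)\geq\frac{L\nu^2N_0A}{20}\geq\frac{LR^2}{80A}>\frac{LR^2}{K}=\alpha.
\end{align*}
This event has probability at least $1-1/N$ jointly over the parameters and the coins. It has at least this probability over the coins for some fixed choice of the parameters.
\end{proof}

Two choices of $M$ are of interest. With $M=2$, the theorem gives the lower bound $\Omega(NK/(b\log^2N))$ for $K\geq10^6$ and $N\geq\max\{K^{2b+2},N_*\}$. Here $b\leq\log N$. By Proposition~\ref{prop:upper}(a), for every $1/4$-accurate quantizer in this range, the optimal horizon is
\begin{align*}
\widetilde\Theta\left(\frac{n_\theta}{\kappa}\cdot\frac{LR^2}{\alpha}\right),
\end{align*}
where the upper and lower bounds differ by a factor $\mathcal O(\log^3N)$.

Larger $M$ accommodates longer words in polynomial dimension. Fix $\eta\in(0,1)$, and let $K\to\infty$ with $N\geq K^{26/\eta}$ and $n_\theta$ polynomial in $K$. By~\eqref{eqn:bits}, there is a $1/(48K)$-accurate quantizer with $b+1\leq2\log_2K$. Taking $M=\lceil K^{\eta/6}\rceil$ gives $h\leq13/\eta$. With this one quantizer, cyclic selection needs $\mathcal O(N\sqrt K)$ queries by Proposition~\ref{prop:upper}(b), while greedy selection needs at least $NK^{1-\eta}$. Both rules report the same number of equally accurate entries, so the gap is due to which entries are selected.

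\section{Conclusions}
We determined the optimal training horizon, up to logarithmic factors, for high-dimensional smooth convex learning from greedily sparsified gradients in finite precision. The learner pays the compression ratio $n_\theta/\kappa$ and also loses acceleration. This holds before any privacy-preserving noise is added. Recovering acceleration requires changing what is released, for example by cyclic selection or by compressing corrected gradients.

The proof uses rounding before comparison and a fixed order for ties. It does not cover exact comparisons or randomized tie-breaking, and whether these permit acceleration remains open. The corresponding questions for strongly convex losses and for small compression ratios are also open.

\end{document}
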